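# The Price of Instance Optimality in Matérn Kernel Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhar and Javidi (2022) showed that a worst-case regret guarantee on a Matérn RKHS ball forces an algorithm to pay, on each function, an amount determined by its near-optimal regions. They asked whether one minimax-optimal algorithm can pay no more than this on every function. We answer the question for every smoothness $\nu>0$ and dimension $d$. First, we strengthen their lower bound and obtain a benchmark that is attainable for each function separately. Second, we show that it is not attainable for all functions at once: with $n$ queries, the best single algorithm exceeds it by a factor of order exactly $n^{d(\nu+d)/(2(2\nu+d)^2)}$. Third, we close the polynomial gap between their bounds for functions that decrease like $\|x-x^*\|^b$ away from the maximizer, where $b>\nu$. The best regret of a minimax-optimal algorithm on this class is $\Theta\big(n^{1/2+d(1-2\nu/b)_+/(2(2\nu+d))}\big)$.

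## 1 Introduction

An agent wishes to maximize an unknown function $f$ on $\mathcal X=[0,1]^d$. It knows that $f$ belongs to $\mathcal H(M)$, the ball of radius $M$ in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel with smoothness $\nu$. Its algorithm $\mathcal A$ selects $x_1,\dots,x_n$ sequentially and observes $y_t=f(x_t)+\eta_t$. With $f^*=\max f$ and the gap function $G_f=f^*-f$, the expected regret is
$$R_n(\mathcal A,f)=\mathbb E\sum_{t=1}^n G_f(x_t).$$

The minimax regret has exponent $a^*=(\nu+d)/(2\nu+d)$. Shekhar and Javidi (2022), abbreviated SJ below, began the study of the regret that algorithms with a good worst case incur on individual functions. Their lower and upper bounds differ by powers of $n$. We determine when this gap can be closed and how much of it is unavoidable.

Section 2 fixes notation. Section 3 contains the lower bounds, and Section 4 the upper bounds and the algorithm. The main proofs are in the appendices.

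### 1.1 Overview of Results

SJ bound the regret of minimax-optimal algorithms from below by a term $\underline{\mathcal C}_f(\Delta)$, with $\Delta$ slightly above $\Delta_n^*\asymp n^{a^*-1}$. This term counts balls that fit inside the annuli $\{2^k\Delta\le G_f<2^{k+1}\Delta\}$. We use the term
$$\mathcal C_f(2^{-K})=\sum_{k=0}^K (K-k+1)\,2^kN_k(f),$$
where $N_k(f)$ counts cubes of side about $2^{-k/\nu}$ that meet $\{G_f\le 2^{-k}\}$. It dominates $\underline{\mathcal C}_f$ up to a constant.

The first question is: *what does a worst-case guarantee cost on a given function?*

**Main Result 1** (Theorems 1 and 3). *Let $\|f\|_{\mathcal H}<M$ and $\Delta\ge\Delta_n^*$. There is an explicit function $f^\sharp$ within $O(\Delta)$ of $f$ on which every algorithm with worst-case regret $O(n\Delta)$ has regret $\Omega(\mathcal C_f(\Delta))-O(1/\Delta)$. Some such algorithm, chosen with knowledge of $f$, has regret $O(\mathcal C_f(\Delta)+\sqrt n)$ on both $f$ and $f^\sharp$.*

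This makes $\sqrt n+\mathcal C_f(\Delta_n^*)$ a natural benchmark. The first open problem in Section 5 of SJ asks: *can one algorithm attain the lower bound on all functions?* The answer is no, even for our more generous benchmark.

**Main Result 2** (Theorem 2 and Corollary 1). *We have*
$$\inf_{\mathcal A}\ \sup_{f\in\mathcal H(M)}\frac{R_n(\mathcal A,f)}{\sqrt n+\mathcal C_f(\Delta_n^*)}\asymp n^{\beta},\qquad \beta=\frac{d(\nu+d)}{2(2\nu+d)^2}.$$
*A minimax-optimal algorithm attains this order. Moreover, every algorithm loses a factor $n^{\beta-o(1)}$ on some fixed function for infinitely many $n$.*

The last question is: *can the lower bound be attained under the growth condition of SJ?* It can, whenever it exceeds $\sqrt n$.

**Main Result 3** (Propositions 1 and 2). *Let $b>\nu$ and $a\in[a^*,1)$. Among algorithms with worst-case regret $O(n^a)$, the optimal regret over the class of functions with $G_f(x)\asymp\|x-x^*\|^b$ is*
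$$\Theta\Big(\sqrt n+n^{(1-a)(1+d/\nu-d/b)}\Big).$$

For $a=a^*$ this rate is $\sqrt n$ exactly when $b\le2\nu$. It improves the upper bound of SJ by a power of $n$ for every $b>\nu$. For example, $\nu=3/2$ and $d=10$ give the following exponents.

| | Lower bound of SJ | Upper bound of SJ | Exact value |
|---|---|---|---|
| $b=2$ | $4/13$ | $6/7$ | $1/2$ |
| $b=4$ | $31/52$ | $23/26$ | $31/52$ |

### 1.2 Related Work

*Lower bounds.* The minimax lower bound is due to Scarlett et al. (2017). Our Theorem 1 builds on the bump perturbations of SJ, who in turn use the change of measure of Garivier et al. (2019). Polynomial costs of adapting to *unknown* smoothness were proved by Locatelli and Carpentier (2018), Hadiji (2019) and Liu and Singh (2023). In our Theorem 2 the kernel and the norm bound are known. Its nested bumps follow an idea of Kleinberg (2004).

*Beyond minimax analysis.* The closest later work is that of Potfer and Perchet (2026) on Lipschitz bandits. They express the regret through a truncated integral of the inverse gap, up to a logarithmic factor. Their upper bound is truncated at an instance-dependent resolution, and their lower bound at the minimax resolution. Theorem 2 shows that the analogous difference cannot be removed for Matérn kernels. Unlike ours, their upper bound does not charge exactly optimal points.

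Wang et al. (2019) obtain local minimax rates for simple regret on Hölder classes, up to logarithms and under regularity conditions on the level sets. Lattimore (2015) studies trade-offs between regret guarantees for finitely many arms.

*Upper bounds.* The rate $\widetilde O(n^{a^*})$ follows from Valko et al. (2013) and Vakili et al. (2021). Ma and Scarlett (2026) remove the logarithms for $\nu<2$. Liu et al. (2021) and Dorn et al. (2026) use local polynomials to obtain worst-case bounds.

The algorithm of SJ zooms into near-optimal regions, as do those of Bubeck et al. (2011) and Kleinberg et al. (2019). Its instance-dependent bound exploits only smoothness $\min\{1,\nu\}$. Regret $\widetilde O(\sqrt n)$ under two-sided growth is classical for algorithms tuned to the growth exponent (Auer et al., 2007; Bubeck et al., 2011). Main Result 3 determines what remains possible when a guarantee on the whole RKHS ball is also required.

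## 2 Preliminaries

### 2.1 Definitions

We normalize the kernel to equal one on the diagonal, so $\|f\|_\infty\le\|f\|_{\mathcal H}$. After rescaling the observations we may assume $M\le1/2$, and hence $G_f\le1$.

The RKHS consists of the restrictions to $\mathcal X$ of functions in the Sobolev space $H^s(\mathbb R^d)$, where $s=\nu+d/2$. Its norm is equivalent to the least $H^s$ norm of an extension (see Kanagawa et al., 2018).

*Notation.* Put $\kappa=d/\nu$, so that $a^*=(1+\kappa)/(2+\kappa)$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$, and $\Delta_n^*$ is the smallest dyadic number that is at least $n^{a^*-1}$. The set $B(z,w)$ is an open Euclidean ball in $\mathbb R^d$, and $\psi_{z,w}(x)=\psi((x-z)/w)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d$, $M$, the kernel and the noise level.

**Definition 1 (complexity term).** Let $\mathcal Q_k$ be the regular partition of $\mathcal X$ into cubes of side $2^{-\lceil k/\nu\rceil}$, with boundaries assigned so that the partitions are nested. Let $N_k(f)$ be the number of cubes of $\mathcal Q_k$ that meet $\{G_f\le2^{-k}\}$. For $\Delta=2^{-K}$, set
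$$\mathcal C_f(\Delta)=\sum_{k=0}^K(K-k+1)2^kN_k(f).$$
The *critical resolution* $\Delta_n(f)$ is the smallest dyadic $\Delta$ with $\mathcal C_f(\Delta)\le n\Delta$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *For $f\in\mathcal H(M)$ and dyadic $\Delta'\le\Delta$,*
$$1/\Delta\le\mathcal C_f(\Delta)\le\mathcal C_f(\Delta')\le C(\Delta/\Delta')^{1+\kappa}\,\mathcal C_f(\Delta).\tag{1}$$
*Moreover $\mathcal C_f(\Delta)\le C\Delta^{-1-\kappa}$, $\Delta_n(f)\ge n^{-1/2}$, and*
$$\mathcal C_f(\Delta_n(f))\asymp n\Delta_n(f)\asymp\min_{\Delta\text{ dyadic}}\{n\Delta+\mathcal C_f(\Delta)\}\le Cn^{a^*}.\tag{2}$$

**Lemma 2.** *(i) If $\psi\in H^s(\mathbb R^d)$ and $0<w\le1$, then $\|\psi_{z,w}\|_{H^s}\le w^{-\nu}\|\psi\|_{H^s}$.*

*(ii) On any cube of side $h$ in $\mathcal X$, each $f\in\mathcal H(M)$ is uniformly within $Ch^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.*

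### 2.2 Problem Statement

**Assumption 1.** The objective lies in $\mathcal H(M)$. The kernel, $M$, the noise level $\sigma$ and the budget $n$ are known.

**Assumption 2.** The noise variables are i.i.d. They are $N(0,\sigma^2)$ in the lower bounds, and centered $\sigma^2$-sub-Gaussian in the upper bounds.

Algorithms may be randomized and may depend on $n$. We seek the instance-dependent regret bounds that one algorithm can combine with a guarantee on all of $\mathcal H(M)$.

## 3 Lower Bounds

### 3.1 Overview of the argument

Fix a smooth function $\phi$ with $0\le\phi\le\phi(0)=1$ that vanishes outside $B(0,1)$. By Lemma 2, there is a constant $M_\nu$ with $\|\phi_{z,w}\|_{\mathcal H}\le M_\nu w^{-\nu}$ for $w\le1$. Suppose $\|f\|_{\mathcal H}\le(1-\lambda)M$. As in SJ, we use the radius
$$w_\lambda(\delta)=\big(3\delta M_\nu/(\lambda M)\big)^{1/\nu}.$$

**Definition 2 (test ball).** A ball $B=B(z,w_\lambda(\delta))$ with $z\in\mathcal X$ and radius at most one is a *test ball of height $\delta$* for $f$ if $G_f(z)\le2\delta$ and $G_f\ge\delta$ on $B\cap\mathcal X$.

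A bump supported on a test ball can move the maximizer into it. Excluding this possibility takes about $\delta^{-2}$ queries, each with regret at least $\delta$. We add two observations to this argument of SJ.

First, the upper bound on the gap is needed only at the center. If a ball fails the test because it contains a better point, we can move to that point and halve the height. This descent produces enough test balls whatever the shape of the level sets.

Second, a sequence of narrower bumps can sharpen the new peak. The alternative function then has almost no more complexity than $f$, so the algorithm needs a guarantee only on such functions.

### 3.2 A general lower bound

**Theorem 1.** *For each $\lambda\in(0,1)$ there are constants $c_\lambda,C_\lambda>0$ with the following property. Let $\|f\|_{\mathcal H}\le(1-\lambda)M$, let $\Delta$ be dyadic, and let $L\ge1$. Suppose that*
$$R_n(\mathcal A,g)\le Ln\Delta\quad\text{for all }g\in\mathcal H(M)\text{ with }\mathcal C_g(\Delta)\le\mathcal C_f(\Delta)+C_\lambda/\Delta.\tag{3}$$

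*(a) For any disjoint test balls for $f$, of heights $\delta_1,\delta_2,\dots$,*
$$R_n(\mathcal A,f)\ge\frac{2\sigma^2}{9}\sum_i\frac1{\delta_i}\log_+\frac{\delta_i}{12L\Delta}.$$

*(b) There is $f^\sharp\in\mathcal H(M)$, not depending on $\mathcal A$, with $\|f^\sharp-f\|_\infty\le48L\Delta$ and $G_{f^\sharp}\ge G_f$, such that*
$$R_n(\mathcal A,f^\sharp)\ge c_\lambda L^{-1-\kappa}\,\mathcal C_f(\Delta)-C_\lambda/\Delta.$$

The function $f^\sharp$ is $f$ plus one small bump at a maximizer. Some perturbation is necessary in (b), because a constant function has maximal complexity and zero regret.

**Remark 1 (comparison with SJ).** Their term is $\underline{\mathcal C}_f(\Delta')=\sum_{k\ge0}m_k/(2^{k+2}\Delta')$. Here $m_k$ counts disjoint balls of radius $w_\lambda(2^k\Delta')$ inside the annulus $\{2^k\Delta'\le G_f<2^{k+1}\Delta'\}$. These are test balls. For an algorithm with worst-case regret $O(n^{a_0})$ and any $a>a_0$, part (a) therefore gives $\Omega(\underline{\mathcal C}_f(n^{a-1})\log n)$. This is their bound with an additional factor $\log n$.

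A cube of side comparable to $(2^k\Delta')^{1/\nu}$ contains at most $C$ of the $m_k$ centers. Hence
$$\underline{\mathcal C}_f(\Delta')\le C\,\mathcal C_f(\Delta)\qquad\text{for }\Delta'\ge\Delta.\tag{4}$$

### 3.3 Lower bound under growth condition

**Assumption 3 (growth).** For some $x^*\in\mathcal X$ and all $x\in\mathcal X$,
$$\underline c\,\|x-x^*\|^b\le G_f(x)\le\bar c\,\|x-x^*\|^b.$$

SJ impose this condition near $x^*$. For a function with a unique maximizer, the two versions agree after a change of constants.

Let $\mathcal G$ be the set of $f\in\mathcal H(M)$ satisfying Assumption 3, and put $D=d(1/\nu-1/b)_+$. For $b>\nu$, call $\mathcal G$ *nondegenerate* if $\underline c<\bar c$ and the function $\underline c\|x-z\|^b$ has RKHS norm less than $M$, where $z$ is the center of $\mathcal X$. This holds for all sufficiently small $\underline c$ (Appendix C).

**Proposition 1.** *Let $b>\nu$. Here $c$ may also depend on $b,\underline c,\bar c,\lambda$ and $L$.*

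*(a) If $f\in\mathcal G$, the hypotheses of Theorem 1 hold, and $\Delta\le c$, then $R_n(\mathcal A,f)\ge c\Delta^{-1-D}$.*

*(b) If $\mathcal G$ is nondegenerate and $n$ is large, then every algorithm has $\sup_{f\in\mathcal G}R_n(\mathcal A,f)\ge c\sqrt n$.*

### 3.4 Lower bound for all instances at once

Theorem 1 measures the cost of excluding peaks higher than $\Delta$. An algorithm that does not know $f$ must also find the lower peaks that $f$ actually has. This can cost polynomially more.

**Theorem 2.** *Let $u\in[1/2,a^*)$ and $\pi(u)=u+a^*(a^*-u)$.*

*(a) For large $n$ and every $\mathcal A$, some $f\in\mathcal H(M/2)$ satisfies $\mathcal C_f(\Delta_n^*)\le n^u$ and $R_n(\mathcal A,f)\ge cn^{\pi(u)}$.*

*(b) For every sequence of algorithms $(\mathcal A_n)$ and every $\omega_n\to\infty$, there is a fixed $f\in\mathcal H(M/2)$ such that, for infinitely many $n$,*
$$\mathcal C_f(\Delta_n^*)\le n^u\qquad\text{and}\qquad R_n(\mathcal A_n,f)\ge n^{\pi(u)}/\omega_n.$$

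By (4) and part (b), for any $a>a^*$, no algorithm has regret $\widetilde O(\underline{\mathcal C}_f(n^{a-1}))$ on every $f$. This answers the question of SJ. The answer remains negative if one allows an additive $\sqrt n$ and constants that depend on $f$.

## 4 Instance-Dependent Upper Bound

Our algorithm $\mathcal A(\Delta,\mathcal B)$ takes as inputs a resolution $\Delta$ and an arbitrary strategy $\mathcal B$. It searches exhaustively to a resolution no finer than $\Delta$. It then follows $\mathcal B$ for as long as $\mathcal B$ performs well.

**Theorem 3.** *Let $\Delta\ge n^{-1/2}$ be dyadic. For every $f\in\mathcal H(M)$, with $\bar\Delta=\max\{\Delta,\Delta_n(f)\}$,*
$$R_n(\mathcal A(\Delta,\mathcal B),f)\le C\Big[\mathcal C_f(\bar\Delta)+\min\big\{n\bar\Delta,\ \sqrt n+R_n(\mathcal B,f)\big\}\Big].$$
*In particular, the worst-case regret is at most $C(n\Delta+n^{a^*})$ for every $\mathcal B$.*

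Taking for $\mathcal B$ the strategy that always queries a common maximizer of $f$ and $f^\sharp$ completes Main Result 1. The next two choices need no knowledge of $f$.

**Corollary 1.** *Let $\mathcal A^\circ$ be the algorithm with the smallest admissible $\Delta$ and any $\mathcal B$. For all $f\in\mathcal H(M)$,*
$$R_n(\mathcal A^\circ,f)\le C\min_{\Delta'\text{ dyadic}}\{n\Delta'+\mathcal C_f(\Delta')\}.\tag{5}$$
*If $u\in[1/2,a^*)$ and $\mathcal C_f(\Delta_n^*)\le n^u$, then $R_n(\mathcal A^\circ,f)\le Cn^{\pi(u)}$.*

*Proof.* Here $\bar\Delta=\Delta_n(f)$, so (5) follows from (2). Now take $\Delta'=t\Delta_n^*$ with dyadic $t\asymp n^{(u-a^*)/(2+\kappa)}$. By (1), the right side of (5) is at most $C(tn^{a^*}+t^{-1-\kappa}n^u)\le Cn^{\pi(u)}$. ∎

Thus one algorithm matches Theorem 2(a) for every $u$. The excess $\pi(u)-u$ is largest at $u=1/2$, where it equals $\beta$. When $\mathcal C_f(\Delta_n^*)\ge n^{a^*}$, the ratio in Main Result 2 is bounded, by (2). This proves Main Result 2.

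Bound (5) also sharpens Theorem 2 of SJ. At accuracy $\epsilon$ it uses cells of side $\epsilon^{1/\nu}$ in place of $\epsilon^{1/\min\{1,\nu\}}$, and it hides no logarithms.

For the growth class we use the strategy $\mathcal B_m$ of Definition 6 below.

**Proposition 2.** *Let $a\in[a^*,1)$, and let $\Delta$ be the smallest dyadic number that is at least $n^{a-1}$. For every $m$, the algorithm $\mathcal A(\Delta,\mathcal B_m)$ has worst-case regret at most $Cn^a$. For every $b>0$ there are $m_0$ and $C'$, depending also on $b,\underline c,\bar c$, such that for $m\ge m_0$,*
$$\sup_{f\in\mathcal G}R_n(\mathcal A(\Delta,\mathcal B_m),f)\le C'\Big(n^{(1-a)(1+D)}+m\log(2m)\sqrt n\Big).$$

For $b>\nu$ and nondegenerate $\mathcal G$, the choice $m=m_0$ matches Proposition 1 up to constants. This proves Main Result 3.

If $m$ tends to infinity slowly with $n$, the algorithm needs none of the growth parameters. The only loss is an arbitrarily slowly growing factor on the $\sqrt n$ term.

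**Remark 2 (stopping early is necessary).** Suppose an algorithm satisfies (5) on all of $\mathcal H(M)$. By Lemma 1, it satisfies (3) at $\Delta=\Delta_n(f)$ with a constant $L$. Let $f\in\mathcal G$ with $b>\nu$ and $\|f\|_{\mathcal H}<M$. Then $\mathcal C_f(\Delta)=O(\Delta^{-1-D})$ (Appendix F), so $\Delta_n(f)=O(n^{-1/(2+D)})$. Proposition 1(a) now forces regret $\Omega(n^{(1+D)/(2+D)})$ on $f$. This is polynomially larger than the bound of Proposition 2, so no algorithm with the zooming guarantee (5) can attain Main Result 3.

### 4.1 Proposed Algorithm

Every subroutine uses fresh observations, and ties are broken by a fixed rule. Let $\Phi(x)\in\mathbb R^p$ be the vector of monomials of degree at most $\lfloor\nu\rfloor$.

**Definition 3 (`Fit`$(S,T)$).** For a finite set $S$, choose $z_1,\dots,z_{p'}\in S$ such that the $\Phi(z_i)$ form a basis of $\operatorname{span}\Phi(S)$ of maximal volume. By Cramér's rule, each $x\in S$ has $\Phi(x)=\sum_i\alpha_i(x)\Phi(z_i)$ with $|\alpha_i(x)|\le1$. Query each $z_i$ exactly $T$ times, obtaining means $\bar y_i$. Return $\hat f(x)=\sum_i\alpha_i(x)\bar y_i$ for $x\in S$.

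**Definition 4 (`Halve`$(S,T)$).** In round $r=0,1,\dots$, query each remaining point of $S$ exactly $\lceil(3/2)^rT\rceil$ times. Keep the half, rounded up, with the largest means in that round. As soon as only one point remains, return it.

Fix a finite set $S_0\subset\mathcal X$ with $\min_{S_0}G_f\le1/n$ for all $f\in\mathcal H(M)$. It exists because $\mathcal H(M)$ is equicontinuous. The constants $k_0$ and $A_0\ge1$ below are chosen in Appendix E.

**Definition 5 (`Search`$(K)$).** If $K=0$, return any point without querying. Otherwise run phases $k=0,\dots,K$. In phase $k$, put $\ell_k=K-k+1$ and $T_k=\lceil A_0\ell_k4^k\rceil$, and let $\mathcal P_k$ be the set of cubes of $\mathcal Q_{k+k_0}$ that meet $S_k$.

1. Abort if $\sum_{j\le k}\ell_j2^j|\mathcal P_j|>n2^{-K}$.
2. For each $Q\in\mathcal P_k$, compute $\hat f$ on $S_k\cap Q$ by `Fit`$(S_k\cap Q,T_k)$. Let $x_Q$ maximize it.
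3. Let $\hat x_k$ be the output of `Halve`$(\{x_Q:Q\in\mathcal P_k\},T_k)$. Query $\hat x_k$ a further $T_k$ times, obtaining the mean $v_k$.
4. Set $S_{k+1}=\{\hat x_k\}\cup\{x\in S_k:\hat f(x)\ge v_k-2^{1-k}\}$.

After phase $K$, return $\hat x_K$.

**Algorithm 1: $\mathcal A(\Delta,\mathcal B)$, with $\Delta=2^{-J}$.** Execution ends as soon as $n$ queries have been made in total.

1. Run `Search`$(K)$ for $K=J,J-1,\dots,0$ until some run returns a point $\hat x$.
2. Query $\hat x$ exactly $\lceil\sqrt n/\Delta\rceil$ times, obtaining the mean $v$.
3. Start $\mathcal B$ afresh with horizon $n$, and let $y_1,y_2,\dots$ be its observations. As soon as $\sum_{j\le t}(v-y_j)>3n\Delta$, abandon $\mathcal B$ and query $\hat x$ in all remaining rounds.

**Definition 6 (the strategy $\mathcal B_m$).** Maintain a family of congruent cubes, initially $\{\mathcal X\}$. In phase $k=0,1,\dots$:

1. While there are fewer than $m$ cubes, split each of them into $2^d$ cubes.
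2. Query each center $\lceil2\sigma^24^k\log(2^{d+1}m\max\{1,n4^{-k}\})\rceil$ times.
3. Keep the cubes whose mean in this phase is within $3\cdot2^{-k}$ of the largest.

**Remark 3 (origin of the components).** `Fit` uses the barycentric spanners of Awerbuch and Kleinberg (2008). It queries only surviving points, so thin level sets cause no difficulty. `Halve` is median elimination (Even-Dar et al., 2006), and its use to set an elimination threshold follows Karnin et al. (2013). The decreasing confidence levels are in the spirit of Audibert and Bubeck (2009). The fallback in step 3 of Algorithm 1 resembles conservative bandits (Wu et al., 2016).

## 5 Conclusion

The instance-dependent lower bound for Matérn kernel bandits cannot be attained on all functions by one algorithm. Relative to $\sqrt n+\mathcal C_f(\Delta_n^*)$, the unavoidable loss has order exactly $n^\beta$. Under the growth condition this loss disappears, and the trade-off with the worst case is determined up to constants.

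Two questions remain open.

- Theorem 1(b) concerns a perturbation of $f$. Functions with large sets of exact maximizers can be easier than $\mathcal C_f$ suggests, and we have not determined the exact loss relative to benchmarks that reflect this.
- Our algorithm uses the budget $n$. We do not know whether Theorem 3 holds up to constants without it.

## Appendix A. Auxiliary facts

We use two counting facts throughout. A cube of $\mathcal Q_k$ contains at most $2^{d+i\kappa}$ cubes of $\mathcal Q_{k+i}$. A ball of radius $r$ meets at most $C(1+r2^{k/\nu})^d$ cubes of $\mathcal Q_k$.

Let $\mathbb P_f$ be the law of the interaction of a fixed algorithm with $f$. For Gaussian noise and any event $E$,
$$\mathrm{KL}(\mathbb P_f,\mathbb P_g)=\frac1{2\sigma^2}\mathbb E_f\sum_{t=1}^n(f-g)^2(x_t),\qquad \mathbb P_f(E)+\mathbb P_g(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_f,\mathbb P_g)}.\tag{6}$$
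These are the chain rule and the Bretagnolle–Huber inequality. We also use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. See Lattimore and Szepesvári (2020, Chapters 14–15).

We fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $B(0,1/2)$ and vanishes outside $B(0,1)$.

**Proof of Lemma 1.** The first two inequalities in (1) are immediate. For the third, write $\Delta=2^{-K}$ and $\Delta'=2^{-K-i}$. Since $N_{k+i}\le2^{d+i\kappa}N_k$, the terms of $\mathcal C_f(\Delta')$ with index at least $i$ sum to at most $2^d2^{i(1+\kappa)}\mathcal C_f(\Delta)$. The other terms sum to at most
$$2^d(K+1)\sum_{k<i}(i-k+1)2^{k(1+\kappa)}\le C(K+1)2^{i(1+\kappa)},$$
and $K+1\le\mathcal C_f(\Delta)$. This proves (1). As $\mathcal C_f(1)=1$, it follows that $\mathcal C_f(\Delta)\le C\Delta^{-1-\kappa}$. The bound $\mathcal C_f(\Delta)\ge1/\Delta$ gives $\Delta_n(f)\ge n^{-1/2}$.

By minimality, $\mathcal C_f(\Delta_n(f)/2)>n\Delta_n(f)/2$. Together with (1), this gives the first equivalence in (2). It also shows that $n\Delta+\mathcal C_f(\Delta)\ge n\Delta_n(f)/2$ for every $\Delta$, which gives the second. Taking $\Delta=\Delta_n^*$ gives the last inequality. ∎

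**Proof of Lemma 2.** (i) A change of variables in the Fourier integral gives
$$\|\psi_{z,w}\|_{H^s}^2=w^d\int|\hat\psi(\xi)|^2(1+\|\xi\|^2/w^2)^s\,d\xi\le w^{d-2s}\|\psi\|_{H^s}^2,$$
and $d-2s=-2\nu$.

(ii) Extend $f$ to $\mathbb R^d$ with $H^s$ norm at most $C$, and split its Fourier transform at $\|\xi\|=1/h$. By Cauchy–Schwarz, the high-frequency part is bounded by
$$C\Big(\int_{\|\xi\|>1/h}\|\xi\|^{-2\nu-d}\,d\xi\Big)^{1/2}\le Ch^\nu.$$
In the same way, the derivatives of order $j=\lfloor\nu\rfloor+1>\nu$ of the low-frequency part are bounded by $Ch^{\nu-j}$. Its Taylor polynomial of degree $j-1$ therefore has error at most $Ch^\nu$ on the cube. ∎

## Appendix B. Proof of Theorem 1

Constants in this appendix may depend on $\lambda$.

### B.1 Proof of part (a)

Write $\Delta=2^{-K}$, and let $B=B(z,w)$ be a test ball of height $\delta$.

**Step 1: Move the maximizer.** Put $g_1=f+\frac52\delta\phi_{z,w}$. The added bump has norm at most $5\lambda M/6$, and $g_1(z)\ge f^*+\delta/2$. So any maximizer $z'$ of $g_1$ over $\mathcal X$ lies in $B$. Since $f(z')\le f^*-\delta$, we have $\phi_{z,w}(z')\ge3/5$. Hence $B(z',c_\phi w)\subset B$, where $c_\phi\in(0,1]$ is the distance from $\{\phi\ge3/5\}$ to the complement of $B(0,1)$.

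**Step 2: Sharpen the peak.** For a constant $\Lambda\ge1$, define
$$r_k=\Lambda2^{-k/\nu}2^{(K-k)/(2d)},\qquad I=\{0\le k\le K:r_k\le c_\phi w\},\qquad \psi=\sum_{k\in I}2^{1-k}\phi_{z',r_k}.$$
For $k\in I$ we have $2^{-k}\le(w/\Lambda)^\nu$. Therefore
$$\|\psi\|_{\mathcal H}\le2M_\nu\Lambda^{-\nu}\sum_{i\ge0}2^{-i\nu/(2d)},\qquad\|\psi\|_\infty\le4(w/\Lambda)^\nu=\frac{12M_\nu\,\delta}{\lambda M\Lambda^\nu}.$$
Choose $\Lambda$ so that these are at most $\lambda M/6$ and $\delta/2$, respectively. Then $g=g_1+\psi$ lies in $\mathcal H(M)$, equals $f$ outside $B$, and satisfies $\|g-f\|_\infty\le3\delta$.

Outside $B$ we have $G_g\ge G_f+\delta/2$. Since $z'$ maximizes both $g_1$ and $\psi$, we also have $G_g\ge\psi(z')-\psi$ everywhere.

**Step 3: Bound the complexity of $g$.** If $k\in I$, then $\psi(z')-\psi\ge2^{1-k}$ outside $B(z',r_k)$. If $k\le K$ and $k\notin I$, then $w<r_k/c_\phi$. In either case, $B\cap\{G_g\le2^{-k}\}$ lies in a ball of radius $r_k/c_\phi$. Hence $N_k(g)\le N_k(f)+C2^{(K-k)/2}$ for $k\le K$, and
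$$\mathcal C_g(\Delta)\le\mathcal C_f(\Delta)+C2^K\sum_{i\ge0}(i+1)2^{-i/2}.$$
For $C_\lambda$ large enough, (3) thus applies to both $f$ and $g$.

**Step 4: Change the measure.** Let $T$ be the number of queries in $B$. By (3) and Markov's inequality,
$$\mathbb P_f(T>n/2)\le2L\Delta/\delta,\qquad\mathbb P_g(T\le n/2)\le4L\Delta/\delta.$$
Now (6) gives $\frac{9\delta^2}{2\sigma^2}\mathbb E_fT\ge\log_+\frac{\delta}{12L\Delta}$. Each query in $B$ has regret at least $\delta$ under $f$. Summing over the disjoint balls proves (a). ∎

### B.2 A descent lemma

Let $G:\mathcal X\to[0,\infty)$, and let $w(\delta)$ be a positive multiple of $\delta^{1/\nu}$. For $z\in\mathcal X$, call $B(z,w(\delta))$ *stable of height $\delta$* if $G(z)\le2\delta$ and $G\ge\delta$ on its intersection with $\mathcal X$. Put $\theta=(1-2^{-1/\nu})^{-1}$.

**Lemma 3.** *Suppose $\delta\ge\delta_0>0$, $G(x)\le2\delta$, and $G\ge\delta_0$ on $B(x,\theta w(\delta))\cap\mathcal X$. Then $B(x,\theta w(\delta))$ contains a stable ball of height $2^{-i}\delta>\delta_0/2$ for some integer $i\ge0$.*

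*Proof.* If $B(x,w(\delta))$ is not stable, it contains a point $x'$ with $G(x')<\delta$. This forces $\delta>\delta_0$. Since $1+\theta2^{-1/\nu}=\theta$, we have $B(x',\theta w(\delta/2))\subset B(x,\theta w(\delta))$. Repeat with $(x',\delta/2)$. The process stops at the latest when the height first becomes at most $\delta_0$. ∎

### B.3 Proof of part (b)

Let $\delta_0$ be the power of two in $[24L\Delta,48L\Delta)$. Put $\delta_j=2^j\delta_0$, $w=w_{\lambda/2}$ and $w_j=w(\delta_j)$.

If $\delta_0>1$ or $w_0>1$, then $L\Delta\ge c$, so $L^{-1-\kappa}\mathcal C_f(\Delta)\le C$. The claim then holds with $f^\sharp=f$ once $C_\lambda$ is large.

Otherwise write $\delta_0=2^{-J}$, let $x^*$ maximize $f$, and set
$$f^\sharp=f+\delta_0\phi_{x^*,w_0}.$$
Then $\|f^\sharp\|_{\mathcal H}\le(1-\lambda/2)M$ and $G_{f^\sharp}=G_f+\delta_0(1-\phi_{x^*,w_0})$. In particular $\mathcal C_{f^\sharp}\le\mathcal C_f$. After enlarging $C_\lambda$, part (a) applies to $f^\sharp$ with parameter $\lambda/2$.

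Consider stable balls for $G=G_f+\delta_0$. For $j=0,\dots,J$ in turn, select stable balls of height $\delta_j$ that are disjoint from all balls already selected, until no more can be added. Let $s_j$ be the number selected at height $\delta_j$.

Suppose $G_f(x)\le\delta_j$. By Lemma 3, $B(x,\theta w_j)$ contains a stable ball of height $\delta_i$ with $0\le i\le j$. By maximality, that ball meets a selected ball of height at most $\delta_i$. So $x$ is within $(\theta+1)w_j$ of one of $s_0+\dots+s_j$ centers. Thus $N_{J-j}(f)\le C(s_0+\dots+s_j)$, and
$$\mathcal C_f(\delta_0)=\sum_{j=0}^J\frac{(j+1)N_{J-j}(f)}{\delta_j}\le C\sum_{i=0}^J\frac{(i+1)s_i}{\delta_i}.$$

Discard the selected balls that meet $B(x^*,w_0)$ or have radius greater than one. By comparing volumes, at most $C$ balls of each height are discarded. The last sum therefore decreases by at most $C/\delta_0$.

On the remaining balls $G=G_{f^\sharp}$, so they are test balls for $f^\sharp$. Since $\log(\delta_i/(12L\Delta))\ge(i+1)\log2$, part (a) gives
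$$R_n(\mathcal A,f^\sharp)\ge c\,\mathcal C_f(\delta_0)-C/\delta_0.$$
Finally, $\mathcal C_f(\delta_0)\ge cL^{-1-\kappa}\mathcal C_f(\Delta)$ by (1). ∎

## Appendix C. Proof of Proposition 1

**Part (a).** Put $\delta_0=48L\Delta$, define $\rho$ by $\underline c(\rho/2)^b=\delta_0$, and set $\delta=\bar c(2\rho)^b$ and $r=\theta w_\lambda(\delta)$. Then $\rho\asymp\Delta^{1/b}$, $\delta\asymp\Delta$ and $r\asymp\Delta^{1/\nu}$. Since $b>\nu$, for small $\Delta$ we have $r\le\rho/2$ and $\rho\le1/4$.

The set $\{x\in\mathcal X:\rho\le\|x-x^*\|\le2\rho\}$ has volume at least $c\rho^d$. So it contains at least $c(\rho/r)^d\ge c\Delta^{-D}$ points that are $2r$-separated. At each such point $x$, we have $G_f(x)\le\delta$ and $G_f\ge\delta_0$ on $B(x,r)\cap\mathcal X$.

Lemma 3 gives a test ball inside each $B(x,r)$, with height in $(24L\Delta,\delta]$. These balls are disjoint, and each contributes at least $c/\Delta$ in Theorem 1(a). ∎

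**Part (b).** The function $\psi(x)=(\chi(x)-\chi(2x))\|x\|^b$ is smooth and compactly supported, and
$$\chi(x)\|x\|^b=\sum_{j\ge0}2^{-jb}\psi(2^jx).$$
By Lemma 2(i) and $b>\nu$, the series converges in $H^s$. So $\|x\|^b$ belongs to $H^s$ locally.

Let $z$ be the center of $\mathcal X$. Choose $c_0\in(\underline c,\bar c)$ such that $f_0(x)=-c_0\|x-z\|^b$ has norm less than $M$. For a unit vector $e$ and a constant $\Lambda\ge4$, put
$$\Psi(x)=\chi(x/\Lambda)\big(\|x-e\|^b-\|x\|^b\big),\qquad\rho=n^{-1/(2b)},\qquad f_1=f_0-c_0\rho^b\Psi_{z,\rho}.$$

Let $z'=z+\rho e$. The value $-f_1(x)/c_0$ is a convex combination of $\|x-z'\|^b$ and $\|x-z\|^b$. The second term has positive weight only when $\|x-z\|\ge\Lambda\rho/2$, and there the ratio of the two terms is $1+O(1/\Lambda)$. For a large fixed $\Lambda$, the function $f_1$ therefore satisfies Assumption 3 with maximizer $z'$. Also $\|f_1-f_0\|_{\mathcal H}\le C\rho^{b-\nu}\to0$, so $f_0,f_1\in\mathcal G$ for large $n$.

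Since $\|f_1-f_0\|_\infty\le Cn^{-1/2}$, we have $\mathrm{KL}(\mathbb P_{f_0},\mathbb P_{f_1})\le C$. Apply (6) to the event that at least half of the queries fall outside $B(z,\rho/2)$. This yields
$$R_n(\mathcal A,f_0)+R_n(\mathcal A,f_1)\ge cn\rho^b=c\sqrt n.\qquad∎$$

## Appendix D. Proof of Theorem 2

Say that a function has a *plateau* if it equals its maximum on some ball contained in $\mathcal X$.

**Lemma 4.** *Let $\tau>0$, and let $f_0$ have a plateau and satisfy $\|f_0\|_{\mathcal H}+\tau\le M/2$. There is $c_\tau>0$ such that the following holds for all large $n$ and every $\mathcal A$. Some $f_1$ with a plateau and with $\|f_1-f_0\|_{\mathcal H}\le\tau$ satisfies*
$$\mathcal C_g(\Delta_n^*)\le n^u\quad\text{and}\quad R_n(\mathcal A,g)\ge c_\tau n^{\pi(u)}$$
*for every $g\in\mathcal H(M)$ with $\|g-f_1\|_\infty\le n^{-2}$.*

*Proof.* Constants may depend on $\tau$. By Lemma 2, there is a radius $r(t)=C_\tau t^{1/\nu}$ such that $\|t\chi_{z,r(t)}\|_{\mathcal H}\le\tau/2$ whenever $r(t)\le1$. For small constants $c_1,c_2$, define $h$ and $\delta$ by
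$$h^\kappa=c_1n^{u-a^*},\qquad\delta=c_2(h^\kappa/n)^{1/(2+\kappa)}.$$
Then $n\delta\asymp n^{\pi(u)}$. Since $1/2\le u<a^*$, we have $h\to0$ and $h=\Omega(n^{-1/(2(2+\kappa))})$. Consequently $\delta/h\to0$ and $h^{-1-\kappa}=O(n^{a^*/2})$.

*Regret.* Let $z$ be the center of a plateau of $f_0$, and put $F=f_0+h\chi_{z,r(h)}$. For large $n$, the ball $B(z,r(h)/2)$ is a plateau of $F$. It contains $m\ge c(h/\delta)^\kappa\ge4$ disjoint balls of radius $r(\delta)$. One of them, say $B(z',r(\delta))$, receives $T$ queries with $\mathbb E_FT\le n/m$.

Set $f_1=F+\delta\chi_{z',r(\delta)}$. This function has a plateau, and $\|f_1-f_0\|_{\mathcal H}\le\tau$. For small $c_2$,
$$\mathrm{KL}(\mathbb P_F,\mathbb P_{f_1})\le\frac{n\delta^2}{2\sigma^2m}\le Cc_2^{2+\kappa}\le\frac18.$$
Pinsker's inequality gives $\mathbb E_{f_1}T\le n/m+n/4\le n/2$. Outside $B(z',r(\delta))$ we have $G_{f_1}\ge\delta$, so $R_n(\mathcal A,f_1)\ge n\delta/2$.

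Replacing $f_1$ by $g$ changes each gap by at most $2n^{-2}$. It changes the law of the interaction by at most $n^{-3/2}/(2\sigma)$ in total variation. Hence $R_n(\mathcal A,g)\ge n\delta/2-o(1)$.

*Complexity.* Outside $B(z,r(h))$ we have $G_g\ge h/2$. Thus $N_k(g)\le C(h2^k)^\kappa$ when $2^{-k}<h/2$. For the other $k$ we use $N_k(g)\le C2^{k\kappa}$. Summing gives
$$\mathcal C_g(\Delta_n^*)\le Ch^{-1-\kappa}\log n+Ch^\kappa n^{a^*}=o(\sqrt n)+Cc_1n^u,$$
where $C$ does not depend on $c_1$. This is at most $n^u$ for small $c_1$ and large $n$. ∎

Part (a) of Theorem 2 is Lemma 4 with $f_0=0$ and $\tau=M/2$.

For part (b), start from $f_0=0$ and $\tau_1=M/4$. At stage $j$, apply Lemma 4 to $f_{j-1}$, $\tau_j$ and $\mathcal A_{n_j}$. Here $n_j$ is larger than all earlier budgets, and large enough that the lemma applies and $\omega_{n_j}\ge1/c_{\tau_j}$. Call the resulting function $f_j$, and put $\tau_{j+1}=\frac12\min\{\tau_j,n_j^{-2}\}$.

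Then $\sum_j\tau_j\le M/2$, so $f_j$ converges in norm to some $f\in\mathcal H(M/2)$. Moreover $\|f-f_j\|_\infty\le\sum_{i>j}\tau_i\le n_j^{-2}$. The conclusion of Lemma 4 therefore holds for $f$ at every $n_j$. ∎

## Appendix E. Proof of Theorem 3

We let each stage run without the overall limit of $n$ queries, and give stage 3 exactly $n$ rounds. Gaps are nonnegative, so this can only increase the regret.

### E.1 The two subroutines

Suppose `Fit`$(S,T)$ is run in a cube of side $h$. It reproduces polynomials of degree at most $\lfloor\nu\rfloor$ exactly on $S$. By Lemma 2(ii),
$$\max_S|\hat f-f|\le C(p+1)h^\nu+p\max_i|\bar y_i-f(z_i)|.\tag{7}$$
Choose $k_0$ so that the first term is at most $2^{-k-1}$ for every cube of $\mathcal Q_{k+k_0}$ and every $k$.

**Lemma 5.** *The output $\hat x$ of `Halve`$(S,T)$ satisfies $\mathbb P(\max_Sf-f(\hat x)>t)\le Ce^{-cTt^2}$ for all $t>0$. The expected regret of its queries is at most $CT\sum_{x\in S}(G_f(x)+T^{-1/2})$.*

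*Proof.* Put $t_r=t(0.9)^r/20$, so that $\sum_r2t_r=t$. Call a point inaccurate in round $r$ if its mean errs by more than $t_r$. Given the past, this has probability at most $p_r=2\exp(-Tt^2(1.2)^r/(800\sigma^2))$.

The best remaining value can drop by more than $2t_r$ only if the best point is inaccurate or all retained points are inaccurate. By Markov's inequality, this has probability at most $p_r+2p_r$. Summing over $r$ proves the first claim when $Tt^2\ge1$. Otherwise the claim is trivial for large $C$.

Let $a_r$ be the average gap of the points entering round $r$. Let $b_r$ be the average absolute error of their means in that round. Keeping the better half cannot lower the average empirical mean, so $a_{r+1}\le a_r+3b_r$. Since $\mathbb Eb_r\le\sigma T^{-1/2}(2/3)^{r/2}$, we get $\mathbb Ea_r\le a_0+CT^{-1/2}$.

The number of queries in round $r$ is deterministic and at most $4|S|T(3/4)^r$. Summing over $r$ proves the second claim. ∎

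### E.2 One run of `Search`

**Lemma 6.** *Let $2^K\le\sqrt n$. Then `Search`$(K)$ has the following properties.*

*(i) Its expected regret is at most $C\min\{\mathcal C_f(2^{-K}),\,n2^{-K}\}$.*

*(ii) It aborts with probability at most $C\,\mathcal C_f(2^{-K})/(n2^{-K})$.*

*(iii) Its output satisfies $\mathbb E[G_f(\hat x)\mathbf 1\{\text{no abort}\}]\le C2^{-K}$.*

*Proof.* The case $K=0$ is trivial. For $K\ge1$, define all variables along the run that ignores the abort rule. The actual run is an initial segment of it. Let $\mathcal F_k$ be the history before phase $k$. Put $q=\kappa+3$, and write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Step 1: Errors in one phase.** Let $\gamma_k=\min_{S_k}G_f$, attained at a point $x^\circ$ in a cube $Q^\circ\in\mathcal P_k$. The sequence $\gamma_k$ is nondecreasing. Define
$$e(Q)=\max_{S_k\cap Q}|\hat f-f|,\qquad e'=\max_Qf(x_Q)-f(\hat x_k),\qquad e''=|v_k-f(\hat x_k)|,$$
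and put $e_k=\max\{e(Q^\circ),e',e''\}$.

By (7) and Lemma 5, for $t\ge1$ each of these variables exceeds $t2^{-k}$ with conditional probability at most $C\exp(-cA_0\ell_kt^2)$. Choose $A_0$ so that this is at most $4^{-q\ell_kt}$. Integrating the tail, each such variable $Y$ satisfies
$$\mathbb E[Y^q\mathbf 1\{Y>2^{-k}\}\mid\mathcal F_k]\le C(2^{-k}4^{-\ell_k})^q,\qquad\mathbb E[Y^q\mid\mathcal F_k]\le C2^{-kq}.\tag{8}$$

**Step 2: The best surviving point.** Since $f(x_{Q^\circ})\ge f(x^\circ)-2e(Q^\circ)$,
$$G_f(\hat x_k)\le\gamma_k+3e_k.\tag{9}$$
If $e_k\le2^{-k}$, then $\hat f(x^\circ)\ge f(\hat x_k)-2^{-k}\ge v_k-2^{1-k}$, so $x^\circ$ survives. The point $\hat x_k$ always survives. Therefore $\gamma_{k+1}-\gamma_k\le3e_k\mathbf 1\{e_k>2^{-k}\}$, and (8) gives
$$\|\gamma_{K+1}\|_q\le\frac1n+C\sum_{k=0}^K2^{-k}4^{-(K-k+1)}\le C2^{-K}.\tag{10}$$
Together with (8) and (9), this proves (iii).

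**Step 3: The worst surviving point in a cube.** Let $Q\in\mathcal P_k$. By the elimination rule and (9), every $x\in S_{k+1}\cap Q$ satisfies
$$G_f(x)\le\gamma_k+Z_k(Q),\qquad Z_k(Q)=4e_k+e(Q)+2^{1-k}.\tag{11}$$
By (8), $\mathbb E[Z_k(Q)^q\mid\mathcal F_k]\le C2^{-kq}$.

For a fixed $Q\in\mathcal Q_{k+k_0}$, put $V_k(Q)=\max_{S_k\cap Q}G_f$, with value zero if $Q\notin\mathcal P_k$. Applying (10) and (11) to the cube of the previous phase that contains $Q$ gives
$$\|V_k(Q)\|_q\le C2^{-k}.\tag{12}$$
For $k=0$ this holds because $G_f\le1$.

Define $W_k=\sum_{Q\in\mathcal P_k}(V_k(Q)+2^{-k})$. All queries of phase $k$ lie in $S_k$. By Lemma 5, their expected regret given $\mathcal F_k$ is at most $C\ell_k4^kW_k$. Also $\ell_k2^k|\mathcal P_k|\le\ell_k4^kW_k$.

**Step 4: The bound by $\mathcal C_f$.** Assign to each $Q\in\mathcal Q_{k+k_0}$ the largest $j\in\{0,\dots,k\}$ such that $Q$ meets $\{G_f\le2^{-j}\}$. At most $C2^{(k-j)\kappa}N_j(f)$ cubes receive the index $j$.

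If $j<k$, then $Q\in\mathcal P_k$ forces $V_k(Q)>2^{-j-1}\ge2^{-k}$. By (12), the expected contribution of $Q$ to $W_k$ is then at most
$$2\cdot2^{(j+1)(q-1)}\,\mathbb E[V_k(Q)^q]\le C2^{-k}2^{-(k-j)(q-1)}.$$
For $j=k$ the last bound follows directly from (12). Since $q=\kappa+3$,
$$4^k\,\mathbb EW_k\le C\sum_{j\le k}2^{-(k-j)}\,2^jN_j(f).$$
Using $\ell_k\le\ell_j$ and summing over $k$ gives $\sum_k\ell_k4^k\,\mathbb EW_k\le C\,\mathcal C_f(2^{-K})$. This proves the first bound in (i). Markov's inequality then gives (ii).

**Step 5: The bound by $n2^{-K}$.** Let $I_k$ be the indicator that the actual run executes phase $k$. It is $\mathcal F_k$-measurable and nonincreasing in $k$. The abort rule ensures
$$\sum_kI_k\ell_k2^k|\mathcal P_k|\le n2^{-K},\qquad\text{and hence}\qquad\sum_kI_k\ell_k4^k|\mathcal P_k|\le n.$$

We have $W_0\le2|\mathcal P_0|$. Each cube of one phase contains at most $C$ cubes of the next. So for $k\ge1$, (11) gives
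$$W_k\le|\mathcal P_k|(\gamma_{K+1}+2^{-k})+C\sum_{Q\in\mathcal P_{k-1}}Z_{k-1}(Q).$$
For the last sum, use $I_k\le I_{k-1}$ and condition on $\mathcal F_{k-1}$. This yields
$$\mathbb E\sum_kI_k\ell_k4^kW_k\le n\,\mathbb E\gamma_{K+1}+C\,\mathbb E\sum_kI_k\ell_k2^k|\mathcal P_k|\le Cn2^{-K},$$
where the last step uses (10). ∎

### E.3 Concluding Theorem 3

Write $\bar\Delta=2^{-\bar K}$. By Lemma 1, $\mathcal C_f(\bar\Delta)\le n\bar\Delta$, and
$$n\bar\Delta\le C\,\mathcal C_f(\bar\Delta)\qquad\text{if }\bar\Delta>\Delta.\tag{13}$$

**Stage 1.** Runs with $K>\bar K$ occur only if $\bar\Delta>\Delta$. By Lemma 6(i) and (13), their total expected regret is at most $C\sum_{K>\bar K}n2^{-K}\le C\,\mathcal C_f(\bar\Delta)$. By Lemma 6(iii), they contribute at most $C\bar\Delta$ to $\mathbb EG_f(\hat x)$.

Given that it is reached, run $\bar K-i$ has expected regret at most $C\,\mathcal C_f(\bar\Delta)$. It contributes at most $C2^i\bar\Delta$ to $\mathbb EG_f(\hat x)$, and it aborts with probability at most $C2^{-i}$. It is thus reached with probability at most $P_i=\prod_{j<i}\min\{1,C2^{-j}\}$, and $\sum_i2^iP_i\le C$.

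Hence stage 1 has expected regret at most $C\,\mathcal C_f(\bar\Delta)$, and
$$\mathbb EG_f(\hat x)\le C\bar\Delta.\tag{14}$$

**Stages 2 and 3: the bound $Cn\bar\Delta$.** Stage 2 makes between $\Delta^{-2}$ and $n$ queries. By (14), it costs at most $Cn\bar\Delta$, and $\mathbb E|v-f^*|\le C\bar\Delta$.

Consider the full $n$-round run of $\mathcal B$. Let $\mathcal R$ be the sum of its gaps, and let $\Xi=\max_{t\le n}|\sum_{j\le t}\eta_j|$. Then $\mathbb E\mathcal R=R_n(\mathcal B,f)$, and Doob's inequality gives $\mathbb E\,\Xi\le2\sigma\sqrt n$. This run is independent of $\hat x$. For every $t$,
$$\sum_{j\le t}(v-y_j)=t(v-f^*)+\sum_{j\le t}G_f(x_j)-\sum_{j\le t}\eta_j.\tag{15}$$

So the regret incurred while following $\mathcal B$ is at most $1+3n\Delta+n|v-f^*|+\Xi$. The regret after abandoning $\mathcal B$ is at most $nG_f(\hat x)$. Both have expectation at most $Cn\bar\Delta$. By (13), this completes the proof when $\bar\Delta>\Delta$.

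**Stages 2 and 3 when $\bar\Delta=\Delta$.** By (14), stage 2 costs at most $C\sqrt n$. Following $\mathcal B$ costs at most $R_n(\mathcal B,f)$.

By (15), abandoning $\mathcal B$ requires $v-f(\hat x)>\Delta$, or $\mathcal R>n\Delta$, or $\Xi>n\Delta$. Given $\hat x$, this has probability at most
$$e^{-\sqrt n\Delta/(2\sigma^2)}+\frac{R_n(\mathcal B,f)+2\sigma\sqrt n}{n\Delta}\le\frac{R_n(\mathcal B,f)+C\sqrt n}{n\Delta}.$$
Multiplying by $n\,\mathbb EG_f(\hat x)\le Cn\Delta$ bounds the remaining regret by $C(R_n(\mathcal B,f)+\sqrt n)$.

The worst-case statement follows from $\mathcal C_f(\bar\Delta)\le n\bar\Delta$ and (2). ∎

## Appendix F. Proof of Proposition 2

The worst-case bound is part of Theorem 3. In the rest of the proof, constants may depend on the growth parameters.

For $f\in\mathcal G$, the set $\{G_f\le2^{-k}\}$ lies within distance $(2^{-k}/\underline c)^{1/b}$ of $x^*$. Hence $N_k(f)\le C2^{kD}$, and
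$$\mathcal C_f(\bar\Delta)\le\mathcal C_f(\Delta)\le C\Delta^{-1-D}.$$
By Theorem 3, it remains to show that $R_n(\mathcal B_m,f)\le Cm\log(2m)\sqrt n$ for $m\ge m_0$.

The strategy never holds more than $2^dm$ cubes. Say that phase $k$ *fails* if some mean errs by more than $2^{-k}$. By a union bound, this has probability at most $4^k/n$.

Put $\Lambda=\sqrt d+2^{1/b}\big(1+(6/\underline c)^{1/b}\big)$. We claim that if no phase before $k$ fails, then at the start of phase $k$ the union of the cubes contains $x^*$ and lies within distance $\Lambda2^{-k/b}$ of it.

The claim is clear for $k=0$. Suppose it holds for $k$. After splitting there are at least $m$ congruent cubes. By comparing volumes, each has diameter at most $2\sqrt d\,\Lambda m^{-1/d}2^{-k/b}$. Choose $m_0$ so that this is at most $\min\{1,\bar c^{-1/b}\}2^{-k/b}$ for $m\ge m_0$. The center of the cube containing $x^*$ then has gap at most $2^{-k}$.

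If phase $k$ does not fail, the mean at this center is at least $f^*-2\cdot2^{-k}$, and no mean exceeds $f^*+2^{-k}$. So this cube is kept, and every kept center has gap at most $6\cdot2^{-k}$. All kept cubes therefore lie within distance
$$\big(1+(6/\underline c)^{1/b}\big)2^{-k/b}\le\Lambda2^{-(k+1)/b}$$
of $x^*$. This proves the claim.

The union of the cubes never grows. So if no phase before $k$ fails, every query from phase $k$ onward has gap at most $\bar c\Lambda^b2^{-k}$. Let $k^*=\lfloor\log_4n\rfloor$. Splitting according to the first failed phase, we obtain
$$R_n(\mathcal B_m,f)\le C\sum_{k<k^*}2^{-k}\Big(m4^k\log(2^{d+1}mn4^{-k})+n\cdot\frac{4^k}{n}\Big)+Cn2^{-k^*}\le Cm\log(2m)\sqrt n.\qquad∎$$
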